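# Adaptive Tseng's Type Methods with Nonsummable Step Size Increments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the inertial viscosity Tseng method for solvable inclusions in a real Hilbert space, governed by the sum of a monotone Lipschitz operator and a maximal monotone operator. Its adaptive step size may grow by $\varphi_n$ at iteration $n$, and existing convergence theorems for this rule assume $\sum\varphi_n<\infty$. We prove that $\varphi_n\to0$ is enough, at any speed, provided that the steps are kept below an arbitrary fixed bound and the viscosity and inertial parameters satisfy the usual conditions. Such a bound is automatic for summable increments. The iterates converge strongly with no linesearch, no rejected steps and no knowledge of the Lipschitz constant. Among convergent sequences $\{\varphi_n\}$, the condition $\varphi_n\to0$ is also necessary for convergence on all problems. An example shows that the bound on the steps cannot be omitted.

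**Keywords:** Inclusion problem; Tseng's type method; Non-monotone step size; Strong convergence

## 1. Introduction

Many models in convex programming and signal recovery ask for a zero of the sum of two monotone operators. Let $\mathcal H$ be a real Hilbert space, let $\mathcal K:\mathcal H\to\mathcal H$ be monotone and $\mathcal L$-Lipschitz continuous, and let $\mathcal B:\mathcal H\to2^{\mathcal H}$ be maximal monotone. We consider the problem

$$\text{find } z\in\mathcal H\ \text{ such that }\ 0\in(\mathcal K+\mathcal B)z,\tag{1.1}$$

and write $\Omega$ for its solution set.

With $J_\eta^{\mathcal B}=(\mathcal I+\eta\mathcal B)^{-1}$, Tseng's method [1] reads

$$s_n=J^{\mathcal B}_{\eta_n}(x_n-\eta_n\mathcal Kx_n),\qquad x_{n+1}=s_n-\eta_n(\mathcal Ks_n-\mathcal Kx_n).\tag{1.2}$$

If $\Omega\neq\emptyset$, it converges weakly for a constant step in $(0,1/\mathcal L)$. When $\mathcal L$ is unknown, a linesearch can be avoided by using the last observed slope $L_n=\|\mathcal Ks_n-\mathcal Kx_n\|/\|s_n-x_n\|$:

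$$\eta_{n+1}=\min\{\mu/L_n,\ \eta_n+\varphi_n\},\qquad \mu\in(0,1).\tag{1.3}$$

The case $\varphi_n=0$ was used by Yang and Liu [2] for variational inequalities and by Gibali and Thong [3] for (1.1). Liu and Yang [4] allowed increments with

$$\sum_{n=1}^\infty\varphi_n<\infty.\tag{1.4}$$

Kitkuan, Padcharoen and Akkasriworn [5] combined (1.3) and (1.4) with inertia and with Moudafi's viscosity technique [6]. Their main result, [5, Theorem 3.5], is the strong convergence of the resulting method.

The role of (1.4) can be seen from the basic estimate for (1.2),

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-(1-\eta_n^2L_n^2)\|x_n-s_n\|^2,\qquad z\in\Omega.$$

The step $\eta_n$ is fixed before $L_n$ is observed, so an iteration may move away from $\Omega$. Under (1.4) the steps converge, and this happens only finitely often. The price is that $\eta_n\le\eta_m+\sum_{k\ge m}\varphi_k$ for all $n\ge m$. A single large slope met at a late iteration therefore keeps all later steps small.

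Faster growth of the steps is known for other iterations. Malitsky's adaptive golden ratio algorithm [7] and its recent extension [8] allow geometric growth. Ou, Themelis and Latafat [9] give another linesearch-free method for locally Lipschitz operators. Shen and Kılınç-Karzan [10] obtain last-iterate rates for extragradient methods with non-monotone steps. These works treat variational inequalities, where $\mathcal B$ is a subdifferential. For Tseng's iteration with the rule (1.3), we know of no convergence theorem that allows $\sum\varphi_n=\infty$.

In this paper we keep the steps below an arbitrary number $\bar\eta$. Under (1.4), the choice $\bar\eta=\eta_1+\sum\varphi_n$ changes nothing. We prove the following.

1. In the strong convergence theorem, (1.4) can be replaced by $\varphi_n\to0$, with no relation between $\varphi_n$ and the viscosity parameters (Theorem 3.6). For example, $\varphi_n=1/\log(n+1)$ is allowed. The same holds for weak convergence without viscosity (Theorem 3.7).
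2. If in addition $\sum\varphi_n=\infty$, the steps of the viscosity method recover to the level given by the local Lipschitz constant at the limit, or to $\bar\eta$ (Corollary 3.8).
3. If $\liminf\varphi_n>0$, the iterates can tend to infinity, already for a convex minimization problem on the real line (Theorem 3.9). So $\varphi_n\to0$ is the exact condition among convergent, and in particular monotone, sequences of increments.
4. Without the bound $\bar\eta$, the condition $\varphi_n\to0$ is not sufficient (Example 5.1).

Our proof does not exclude infinitely many overlong steps. It shows that the loss caused by each of them is covered by the progress of the preceding iterations. The main estimate is that the squared residual grows at most linearly over a stretch with boundedly many overlong steps. The divergence of the harmonic series then makes the last squared residual a small fraction of the sum of the earlier ones.

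We use the view of Tseng's step as an inexact proximal step, due to Solodov and Svaiter [11], and a perturbed form of the classical monotonicity of proximal point residuals [12]. Comparison with a proximal trajectory was used for a different purpose by Yoon and Ryu [13].

## 2. Preliminaries

We write $P_\Omega$ for the metric projection onto $\Omega$. The following results are standard.

**Lemma 2.1** ([14]). *Let $\mathcal K$ and $\mathcal B$ be as in (1.1), and put $\mathcal A=\mathcal K+\mathcal B$.*

(a) *$\mathcal A$ is maximal monotone, and $\Omega$ is closed and convex.*

(b) *For $\eta>0$, the resolvents $J^{\mathcal A}_\eta$ and $J^{\mathcal B}_\eta$ are single-valued, defined on all of $\mathcal H$, and nonexpansive.*

(c) *If $w_n\in\mathcal As_n$, $s_n\rightharpoonup s$ and $w_n\to0$, then $s\in\Omega$.*

**Lemma 2.2** ([15]). *Let $V_n\ge0$ satisfy $V_{n+1}\le(1-\alpha_n)V_n+\alpha_nb_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\limsup b_n\le0$. Then $V_n\to0$.*

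**Lemma 2.3** ([14]). *Let nonnegative sequences satisfy $V_{n+1}\le(1+\alpha_n)V_n-d_n+e_n$, where $\sum\alpha_n<\infty$ and $\sum e_n<\infty$. Then $\{V_n\}$ converges and $\sum d_n<\infty$.*

**Lemma 2.4** (Opial, see [14]). *Let $\Omega\neq\emptyset$. Suppose that $\|x_n-z\|$ converges for every $z\in\Omega$, and that every weak sequential cluster point of $\{x_n\}$ lies in $\Omega$. Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

## 3. Main Results

**Assumption 1.**

(A1) $\mathcal K$ is monotone and $\mathcal L$-Lipschitz continuous with $\mathcal L>0$, and $\mathcal B$ is maximal monotone.

(A2) $\Omega\ne\emptyset$.

(A3) $f:\mathcal H\to\mathcal H$ is a contraction with constant $\delta\in[0,1)$.

**Algorithm 1.** Adaptive Tseng's type method with nonsummable increments

**Initialization:** Take $x_0,x_1\in\mathcal H$, $\mu\in(0,1)$, $0<\eta_1\le\bar\eta<\infty$, $\nu\in\{0,1\}$, and sequences $\varphi_n\ge0$, $\varepsilon_n\ge0$, $\psi_n\in[0,1)$.

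**Step 1:** Choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n$, and put

$$z_n=(1-\nu\psi_n)\big(x_n+\theta_n(x_n-x_{n-1})\big).$$

**Step 2:** Put

$$s_n=J^{\mathcal B}_{\eta_n}(z_n-\eta_n\mathcal Kz_n),\qquad t_n=s_n-\eta_n(\mathcal Ks_n-\mathcal Kz_n).$$

**Step 3:** Put

$$x_{n+1}=\psi_nf(x_n)+(1-\psi_n)t_n,$$

$$\eta_{n+1}=\min\{\mu/L_n,\ \eta_n+\varphi_n,\ \bar\eta\}.\tag{3.1}$$

Here $L_n=\|\mathcal Ks_n-\mathcal Kz_n\|/\|s_n-z_n\|$, with $L_n=0$ if $s_n=z_n$, and $\mu/0=\infty$. Increase $n$ by one and return to Step 1.

The iteration of [5, Algorithm 2] is the case $\nu=1$, $\bar\eta=\eta_1+\sum\varphi_n<\infty$. We omit its stopping test, because a solution met on the way need not be the selected one. The choice $\nu=0$ gives the usual inertial viscosity scheme.

Throughout this section, put

$$\underline\eta=\min\{\eta_1,\mu/\mathcal L\},\qquad \kappa=\bar\eta/\underline\eta\ge1,\qquad c=1-\Big(\frac{1+\mu}2\Big)^2,\qquad M=2\kappa\,\frac{1+\mu}{1-\mu},$$

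and

$$D_n=\|z_n-s_n\|,\qquad q_n=\eta_nL_n,\qquad w_n=\frac{z_n-t_n}{\eta_n},\qquad p_n=z_{n+1}-t_n,$$

$$\pi_n^2=\|z_n-x_n\|^2+\|x_{n+1}-t_n\|^2.$$

Since $L_n\le\mathcal L$, induction gives $\underline\eta\le\eta_n\le\bar\eta$. Also $q_n\le\bar\eta\mathcal L\le\kappa$. From Step 2 we get

$$w_n\in\mathcal As_n,\qquad \|s_n-t_n\|=q_nD_n,\qquad \bar\eta\|w_n\|\le\kappa(1+\kappa)D_n\le2\kappa^2D_n.\tag{3.2}$$

We call $n$ an *overshoot* if $q_n>(1+\mu)/2$. Let $\chi_n=1$ if $n$ is an overshoot and $\chi_n=0$ otherwise. Then

$$1-q_n^2\ge c-\kappa^2\chi_n.\tag{3.3}$$

Assumption 1 is in force in Lemmas 3.1–3.5.

**Lemma 3.1.** *If $\sum_{k=m}^n\varphi_k\le\bar\eta$, then $\{m,\dots,n\}$ contains at most $M$ overshoots.*

*Proof.* At an overshoot, $\eta_{k+1}\le\mu\eta_k/q_k\le2\mu\eta_k/(1+\mu)$, so that $\eta_k-\eta_{k+1}\ge\underline\eta(1-\mu)/(1+\mu)$. At any other index, $\eta_k-\eta_{k+1}\ge-\varphi_k$. If there are $r$ overshoots, summation gives

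$$\bar\eta\ge\eta_m-\eta_{n+1}\ge r\,\underline\eta\,\frac{1-\mu}{1+\mu}-\bar\eta.$$

Hence $r\le M$. ∎

**Lemma 3.2.** *For every $n$, every $u\in\mathcal H$ and every $v\in\mathcal Au$,*

$$\|t_n-u\|^2\le\|z_n-u-\eta_nv\|^2-(1-q_n^2)D_n^2+2\bar\eta\|v\|D_n.\tag{3.4}$$

*Proof.* Put $g=\eta_n(w_n-v)$ and $e=s_n-t_n$. Monotonicity of $\mathcal A$ gives $\langle g,t_n-u+e\rangle\ge0$. Since $z_n-u-\eta_nv=(t_n-u)+g$, we obtain

$$\|z_n-u-\eta_nv\|^2\ge\|t_n-u\|^2-2\langle g,e\rangle+\|g\|^2=\|t_n-u\|^2+\|g-e\|^2-\|e\|^2.$$

Now $\|e\|=q_nD_n$ and $g-e=z_n-s_n-\eta_nv$. Thus $\|g-e\|^2\ge D_n^2-2\bar\eta\|v\|D_n$, and (3.4) follows. ∎

**Lemma 3.3.** *For every $n$, $D_{n+1}\le5\kappa^2(D_n+\|p_n\|)$.*

*Proof.* Since $w_n-\mathcal Ks_n\in\mathcal Bs_n$, we have $s_n=J^{\mathcal B}_{\eta_{n+1}}(s_n-\eta_{n+1}\mathcal Ks_n+\eta_{n+1}w_n)$. Nonexpansiveness of the resolvent and (3.2) give

$$\|s_{n+1}-s_n\|\le(1+\kappa)\|z_{n+1}-s_n\|+2\kappa^2D_n.$$

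Hence $D_{n+1}\le3\kappa\|z_{n+1}-s_n\|+2\kappa^2D_n$. Finally, $\|z_{n+1}-s_n\|\le\kappa D_n+\|p_n\|$. ∎

Iterating Lemma 3.3 gives only an exponential bound on the growth of $D_n$. The next lemma gives a linear bound for $D_n^2$.

**Lemma 3.4.** *There is a constant $C_0$, depending only on $\mu$ and $\kappa$, with the following property. If $m<n$ and $\{m,\dots,n\}$ contains at most $M$ overshoots, then*

$$\sum_{k=m}^nD_k^2\le C_0\,(n-m+1)\Big(D_m^2+\sum_{k=m}^n\pi_k^2\Big).\tag{3.5}$$

*Proof.* Put

$$P=\sum_{k=m}^{n-1}\|p_k\|^2,\qquad E=D_m^2+P,\qquad Y=(n-m+1)E.$$

Since $p_k=(z_{k+1}-x_{k+1})+(x_{k+1}-t_k)$, we have $P\le2\sum_{k=m}^n\pi_k^2$. It is therefore enough to bound the left side of (3.5) by a constant multiple of $Y$.

We compare the iterates with an exact proximal sequence that starts at $s_m$ and receives the same perturbations. Put $(u_{m-1},v_{m-1})=(s_m,w_m)$, $\tilde p_{m-1}=0$, and $\tilde p_k=p_k$ for $k\ge m$. By Lemma 2.1(b), for $m\le k\le n$ we can define $(u_k,v_k)$ by

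$$u_k+\eta_kv_k=u_{k-1}+\tilde p_{k-1},\qquad v_k\in\mathcal Au_k.$$

Let $d=\tilde p_{k-1}/\eta_k$. Then $u_k-u_{k-1}=\eta_k(d-v_k)$, and monotonicity gives

$$0\ge2\langle v_k-v_{k-1},v_k-d\rangle=\|v_k\|^2-\|v_{k-1}\|^2-\|d\|^2+\|v_k-v_{k-1}-d\|^2.$$

Thus $\|v_k\|^2\le\|v_{k-1}\|^2+\|\tilde p_{k-1}\|^2/\underline\eta^2$. Together with (3.2), this yields

$$\bar\eta^2\|v_k\|^2\le4\kappa^4D_m^2+\kappa^2P\le4\kappa^4E,\qquad m\le k\le n.$$

The vector $z_k-u_k-\eta_kv_k$ equals $z_m-s_m$ for $k=m$, and it equals $t_{k-1}-u_{k-1}$ for $k>m$. So (3.4), applied at index $k$ to the pair $(u_k,v_k)$, telescopes. For $m\le l\le n$ we get

$$\sum_{k=m}^l(1-q_k^2)D_k^2\le D_m^2+4\kappa^2\sqrt E\sum_{k=m}^lD_k.$$

Use (3.3) and the inequality $4\kappa^2\sqrt E\,D_k\le\frac c2D_k^2+8\kappa^4E/c$. With $C_1=\frac2c(1+\kappa^2+8\kappa^4/c)$, we obtain

$$\sum_{k=m}^lD_k^2\le C_1\Big(Y+\sum_{k=m+1}^l\chi_kD_k^2\Big).\tag{3.6}$$

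Let $k_1<\dots<k_r$ be the overshoots in $\{m+1,\dots,n\}$, and let $k_{r+1}=n+1$. For $0\le i\le r$ put

$$T_i=\sum_{k=m}^{k_{i+1}-1}D_k^2.$$

By (3.6), $T_0\le C_1Y$. For $i\ge1$, Lemma 3.3 gives

$$\sum_{j=1}^iD_{k_j}^2\le50\kappa^4(T_{i-1}+P).$$

Since $P\le Y$, (3.6) now gives $T_i\le C_2(Y+T_{i-1})$ with $C_2=C_1(1+50\kappa^4)$. By induction, $T_r\le(2C_2)^{r+1}Y$. As $r\le M$, (3.5) holds with $C_0=2(2C_2)^{M+1}$. ∎

Since the harmonic series diverges, we can fix an integer $N=N(\mu,\kappa)\ge1$ such that

$$\gamma:=\kappa^2C_0\Big(\sum_{j=1}^N\frac1{j+1}\Big)^{-1}\le\frac c{2M}.$$

We define

$$\varphi^*=\frac{\bar\eta}{N+1}>0.\tag{3.7}$$

This number depends only on $\mu,\eta_1,\bar\eta$ and $\mathcal L$. The algorithm does not use it, and we have not tried to optimize it.

**Lemma 3.5.** *Suppose that $\limsup\varphi_n<\varphi^*$. Then there are an index $n_0>N$ and numbers*

$$0\le W_n\le\sum_{j=1}^N\big(D_{n-j}^2+N\pi_{n-j}^2\big),\qquad n\ge n_0,$$

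*such that, for all $z\in\Omega$ and $n\ge n_0$,*

$$\|t_n-z\|^2+W_{n+1}\le\|z_n-z\|^2+\Big(1-\frac1{3N}\Big)W_n-\frac c4D_n^2+N\pi_n^2.\tag{3.8}$$

*Proof.* Choose $n_0>N$ such that $\varphi_k\le\varphi^*$ for all $k\ge n_0-N$. By Lemma 3.1, any $N+1$ consecutive indices from $n_0-N$ onward contain at most $M$ overshoots. Put

$$y_k=D_k^2+N\pi_k^2,\qquad S_n=\sum_{j=1}^Ny_{n-j}.$$

For $n\ge n_0$ and $1\le j\le N$, Lemma 3.4 with $m=n-j$ gives

$$\frac{D_n^2}{j+1}\le C_0\Big(D_{n-j}^2+\sum_{i=0}^N\pi_{n-i}^2\Big).$$

Summing over $j$, we find $\kappa^2D_n^2\le\gamma(S_n+N\pi_n^2)$. Now apply (3.4) with $(u,v)=(z,0)$, and use (3.3):

$$\|t_n-z\|^2\le\|z_n-z\|^2-cD_n^2+\gamma\chi_nS_n+\gamma N\pi_n^2.\tag{3.9}$$

To absorb the term $\gamma\chi_nS_n$, define

$$W_n=\sum_{j=1}^N\Big(\gamma\sum_{i=n}^{n+N-j}\chi_i+\frac c4\cdot\frac{N+1-j}N\Big)y_{n-j}.$$

This quantity involves later overshoots, which is harmless because it is used only in the analysis. Each coefficient is at most $\gamma M+c/4\le3c/4$. Hence $0\le W_n\le\frac{3c}4S_n\le S_n$.

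In passing from $W_n$ to $W_{n+1}$, the term $y_n$ enters with a coefficient at most $3c/4$. The coefficient of each of $y_{n-1},\dots,y_{n-N}$ decreases by exactly $\gamma\chi_n+c/(4N)$. Therefore

$$W_{n+1}\le W_n+\frac{3c}4y_n-\gamma\chi_nS_n-\frac c{4N}S_n\le\Big(1-\frac1{3N}\Big)W_n+\frac{3c}4y_n-\gamma\chi_nS_n.$$

Add this to (3.9). Since $M\ge2$, we have $\gamma+3c/4\le1$, and (3.8) follows. ∎

**Theorem 3.6.** *Let Assumption 1 hold, and let $\{x_n\}$ be generated by Algorithm 1 with*

$$\psi_n\in(0,1),\qquad\psi_n\to0,\qquad\sum_{n=1}^\infty\psi_n=\infty,\qquad\varepsilon_n/\psi_n\to0.\tag{3.10}$$

*Suppose that $\varphi_n\to0$, or more generally that $\limsup\varphi_n<\varphi^*$. Then $\{x_n\}$ converges strongly to the unique point $z^\dagger$ satisfying*

$$z^\dagger=P_\Omega\Big(\frac{f(z^\dagger)}{1+\nu}\Big).$$

*Proof.* The point $z^\dagger$ exists and is unique by Banach's fixed point theorem. Put

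$$\zeta=f(z^\dagger)-(1+\nu)z^\dagger,\qquad\sigma=1+\nu-\delta>0.$$

Then

$$\langle\zeta,y-z^\dagger\rangle\le0\qquad(y\in\Omega),\tag{3.11}$$

$$\langle f(x)-(1+\nu)x,\,x-z^\dagger\rangle\le-\sigma\|x-z^\dagger\|^2+\langle\zeta,x-z^\dagger\rangle\qquad(x\in\mathcal H).\tag{3.12}$$

Let $a_n=\|x_n-z^\dagger\|$ and $V_n=a_n^2+W_n$. Below, $C$ denotes constants independent of $n$.

**Claim 1.** There is a sequence $\xi_n\to0$ such that, for all large $n$,

$$V_{n+1}\le(1-\sigma\psi_n)V_n-\frac c8D_n^2+\psi_n\big(2\langle\zeta,x_n-z^\dagger\rangle+\xi_n\big).\tag{3.13}$$

For large $n$ we have $\varepsilon_n\le\psi_n$. The definitions then give

$$\|z_n-x_n\|\le C\psi_n(1+a_n),\qquad\|t_n-x_n\|\le CD_n+C\psi_n(1+a_n).$$

Also $\|f(x_n)-x_n\|\le C(1+a_n)$, and $x_{n+1}-t_n=\psi_n(f(x_n)-t_n)$. Consequently

$$\pi_n^2\le C\psi_n^2(1+a_n^2+D_n^2).\tag{3.14}$$

Expanding squares, we get

$$\|z_n-z^\dagger\|^2\le a_n^2-2\nu\psi_n\langle x_n,x_n-z^\dagger\rangle+2\varepsilon_na_n+\pi_n^2$$

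and

$$\begin{aligned}a_{n+1}^2&\le\|t_n-z^\dagger\|^2+2\psi_n\langle f(x_n)-t_n,t_n-z^\dagger\rangle+\pi_n^2\\&\le\|t_n-z^\dagger\|^2+2\psi_n\langle f(x_n)-x_n,x_n-z^\dagger\rangle+C\psi_n(1+a_n)\|t_n-x_n\|+\pi_n^2.\end{aligned}$$

Combine these two estimates with (3.8), (3.12) and (3.14). Use also

$$C\psi_n(1+a_n)D_n\le\frac c{16}D_n^2+C'\psi_n^2(1+a_n^2),\qquad2\varepsilon_na_n\le\varepsilon_n(1+a_n^2).$$

With $\xi_n=C\psi_n+\varepsilon_n/\psi_n$, the result is

$$\begin{aligned}V_{n+1}\le{}&(1-2\sigma\psi_n)a_n^2+\Big(1-\frac1{3N}\Big)W_n-\Big(\frac{3c}{16}-C\psi_n^2\Big)D_n^2\\&+2\psi_n\langle\zeta,x_n-z^\dagger\rangle+\psi_n\xi_n(1+a_n^2).\end{aligned}$$

For large $n$ we have $\xi_n\le\sigma$, $\sigma\psi_n\le1/(3N)$ and $C\psi_n^2\le c/16$. This proves (3.13).

**Claim 2.** The sequence $\{x_n\}$ is bounded.

Since $2\langle\zeta,x_n-z^\dagger\rangle\le\frac\sigma2V_n+2\|\zeta\|^2/\sigma$, Claim 1 gives, for large $n$,

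$$V_{n+1}\le\Big(1-\frac{\sigma\psi_n}2\Big)V_n+\psi_n\Big(\frac{2\|\zeta\|^2}\sigma+\sigma\Big)\le\max\Big\{V_n,\ \frac{4\|\zeta\|^2}{\sigma^2}+2\Big\}.$$

**Claim 3.** The numbers

$$b_n=2\langle\zeta,x_n-z^\dagger\rangle+\xi_n-\frac{cD_n^2}{8\psi_n}$$

satisfy $\limsup b_n\le0$.

Otherwise $b_{n_k}\ge b>0$ along some subsequence. By Claim 2 we may assume that $x_{n_k}\rightharpoonup\bar x$. Claim 2 and $b_{n_k}>0$ also give $D_{n_k}^2\le C\psi_{n_k}\to0$. Hence $w_{n_k}\to0$ by (3.2), and $s_{n_k}-x_{n_k}\to0$. Lemma 2.1(c) shows that $\bar x\in\Omega$. Then (3.11) yields $b\le2\langle\zeta,\bar x-z^\dagger\rangle\le0$, a contradiction.

By Claim 1, $V_{n+1}\le(1-\sigma\psi_n)V_n+\psi_nb_n$ for large $n$. Claim 3 and Lemma 2.2 give $V_n\to0$, so $x_n\to z^\dagger$. ∎

**Theorem 3.7.** *Let Assumption 1 hold, and let $\{x_n\}$ be generated by Algorithm 1 with $\psi_n=0$ for all $n$ and $\sum\varepsilon_n<\infty$. If $\limsup\varphi_n<\varphi^*$, in particular if $\varphi_n\to0$, then $\sum\|w_n\|^2<\infty$ and $\{x_n\}$ converges weakly to a point of $\Omega$.*

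*Proof.* Here $x_{n+1}=t_n$ and $\pi_n=\|z_n-x_n\|\le\varepsilon_n$. Fix $z\in\Omega$ and put $V_n=\|x_n-z\|^2+W_n$. By (3.8), for $n\ge n_0$,

$$V_{n+1}\le(1+\varepsilon_n)V_n-\frac c4D_n^2+\varepsilon_n+(N+1)\varepsilon_n^2.$$

By Lemma 2.3, $\{V_n\}$ converges and $\sum D_n^2<\infty$. Thus $\sum\|w_n\|^2<\infty$ by (3.2), and $W_n\to0$ by Lemma 3.5. It follows that $\|x_n-z\|$ converges. Since $s_n-x_n\to0$, Lemmas 2.1(c) and 2.4 complete the proof. ∎

Nonsummable increments allow the method to forget large slopes met earlier.

**Corollary 3.8.** *In the setting of Theorem 3.6, suppose that $\sum\varphi_n=\infty$ and that $\mathcal K$ is $\mathcal L_*$-Lipschitz continuous on a neighbourhood of $z^\dagger$. Then*

$$\eta_n\ge\eta_*:=\min\{\bar\eta,\ \mu/\mathcal L_*\}\qquad\text{for all large }n.$$

*Proof.* We have $z_n\to z^\dagger$. Since $z^\dagger=J^{\mathcal B}_{\eta_n}(z^\dagger-\eta_n\mathcal Kz^\dagger)$, we also have $\|s_n-z^\dagger\|\le(1+\kappa)\|z_n-z^\dagger\|\to0$. So, for large $n$, $L_n\le\mathcal L_*$ and $\eta_{n+1}\ge\min\{\eta_*,\eta_n+\varphi_n\}$. As $\sum\varphi_n=\infty$, the steps reach $\eta_*$, and they do not fall below it afterwards. ∎

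We now show that increments which stay away from zero cannot work for all problems.

**Theorem 3.9.** *Fix $\mu,\eta_1,\bar\eta,\nu$ as in Algorithm 1, and a sequence $\psi_n\in[0,1)$ with $\psi_n\to0$. Suppose that, for some integer $\ell\ge1$,*

$$\liminf_{n\to\infty}\sum_{k=n}^{n+\ell-1}\varphi_k>0.\tag{3.15}$$

*Then there are a nondecreasing Lipschitz function $\mathcal K:\mathbb R\to\mathbb R$ with $\mathcal K^{-1}(0)=\{0\}$ and a starting point for which Algorithm 1, with $\mathcal B=0$, $f=0$ and $\theta_n=0$, satisfies $x_n\to+\infty$.*

*Proof.* In this setting the iteration reads

$$s_n=z_n-\eta_n\mathcal Kz_n,\qquad t_n=z_n-\eta_n\mathcal Ks_n,\qquad z_{n+1}=\alpha_nt_n,$$

where $\alpha_n=(1-\nu\psi_{n+1})(1-\psi_n)\in(0,1]$ and $\alpha_n\to1$. Choose $\rho\in(0,\bar\eta]$ and $n_*\ge1$ such that

$$\sum_{k=n}^{n+\ell-1}\varphi_k\ge\rho,\qquad\prod_{k=n}^{n+\ell}\alpha_k\ge\frac12\qquad(n\ge n_*).$$

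For $i\ge0$ put $n_i=n_*+\ell+i(\ell+1)$. Let $m_0=1$ and $m_{i+1}=n_i+1$. Start from $z_1=1$, and set $\mathcal Kx=\Lambda x$ for $x\le0$, where $\Lambda>0$ is chosen below. On the positive axis we define $\mathcal K$ one cycle at a time.

Suppose that $X_i:=z_{m_i}>0$ and $\eta_{m_i}$ are known. If $\mathcal K$ takes a single value $g>0$ at all points evaluated during iterations $m_i,\dots,n_i-1$, then $L_k=0$ for these iterations, and

$$\eta_{k+1}=\min\{\eta_k+\varphi_k,\bar\eta\},\qquad z_{k+1}=\alpha_k(z_k-\eta_kg).$$

These steps are nondecreasing and independent of $g$, and $h_i:=\eta_{n_i}\in[\rho,\bar\eta]$. Moreover, $z_{n_i}=A_iX_i-g\tau_i$, where $A_i=\prod_{k=m_i}^{n_i-1}\alpha_k$, and $\tau_i\in(0,(n_i-m_i)h_i]$ is independent of $g$. Choose $g=g_i$, where

$$Y_i=\frac{A_iX_i}{1+2\tau_i/h_i},\qquad g_i=\frac{2Y_i}{h_i}.$$

Then $z_{n_i}=Y_i$. Backward induction shows that $z_k>s_k\ge z_{k+1}\ge Y_i$ for $m_i\le k<n_i$. So all these points lie in $[Y_i,X_i]$, and we define $\mathcal K=g_i$ on that interval.

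At iteration $n_i$ we get $s_{n_i}=-Y_i$ and $t_{n_i}=(1+h_i\Lambda)Y_i$. Hence

$$X_{i+1}=\alpha_{n_i}t_{n_i}\ge\rho\Lambda Y_i/2.$$

The step $\eta_{m_{i+1}}$ is determined by values of $\mathcal K$ that are already assigned, so the construction can continue.

It remains to check that the assigned values fit together. For $i\ge1$ we have $A_i\ge1/2$ and $n_i-m_i=\ell$, so $X_i/Y_i\le4\ell+2$. The ratio $X_0/Y_0$ does not depend on $\Lambda$. Put

$$b=\max\{X_0/Y_0,\ 4\ell+2\},\qquad\Lambda=4b^2\bar\eta/\rho^2.$$

Then

$$Y_{i+1}\ge\frac{\rho\Lambda}{2b^2}X_i=\frac{2\bar\eta}\rho X_i\ge2X_i,\qquad g_{i+1}\ge\frac{2Y_{i+1}}{\bar\eta}\ge\frac{4X_i}\rho>g_i.$$

Thus the intervals $[Y_i,X_i]$ are disjoint and move to $+\infty$, and the values $g_i$ increase. Extend $\mathcal K$ affinely on $[0,Y_0]$ and on each $[X_i,Y_{i+1}]$. The slopes of these pieces are positive and at most $4/\rho\le\Lambda$. Hence $\mathcal K$ is nondecreasing, is $\Lambda$-Lipschitz continuous, and vanishes only at $0$.

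By induction, Algorithm 1 applied to this $\mathcal K$ generates exactly the sequence constructed above. Since $x_k\ge z_k\ge Y_i$ for $m_i\le k\le n_i$, we conclude that $x_k\to+\infty$. ∎

**Corollary 3.10.** *Fix the parameters of Algorithm 1 subject to (3.10), and suppose that $\{\varphi_n\}$ has a limit in $[0,\infty]$. The following are equivalent:*

(a) *the iterates converge strongly for every problem satisfying Assumption 1, all starting points and all admissible $\{\theta_n\}$;*

(b) *$\varphi_n\to0$.*

*Proof.* Combine Theorem 3.6 with Theorem 3.9 for $\ell=1$. ∎

**Remark 3.11.** The proofs of Theorems 3.6 and 3.7 concern a single trajectory, so $\varphi_n$ may depend on the iterates. Taking $\varphi_n=r_n\eta_n$ shows that both theorems cover the multiplicative rule

$$\eta_{n+1}=\min\{\mu/L_n,\ (1+r_n)\eta_n,\ \bar\eta\}$$

for every nonnegative sequence $r_n\to0$.

## 4. Convex minimization problem

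Consider

$$\min_{x\in\mathcal H}\ \mathcal S(x)+\mathcal T(x).\tag{4.1}$$

**Assumption 2.** The function $\mathcal S:\mathcal H\to\mathbb R$ is convex and has a Lipschitz continuous gradient. The function $\mathcal T:\mathcal H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. The set $\Omega$ of minimizers of (4.1) is nonempty.

**Algorithm 2.** Run Algorithm 1 with $\mathcal K=\nabla\mathcal S$ and $\mathcal B=\partial\mathcal T$, so that

$$s_n=\operatorname{prox}_{\eta_n\mathcal T}\big(z_n-\eta_n\nabla\mathcal S(z_n)\big).$$

**Theorem 4.1.** *Let Assumption 2 hold, let $f$ be a contraction, and let $\{x_n\}$ be generated by Algorithm 2 with $\varphi_n\to0$.*

(a) *Under (3.10), $\{x_n\}$ converges strongly to the minimizer $z^\dagger=P_\Omega(f(z^\dagger)/(1+\nu))$.*

(b) *If $\psi_n=0$ for all $n$ and $\sum\varepsilon_n<\infty$, then $\{x_n\}$ converges weakly to a minimizer.*

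*For each sequence of increments satisfying (3.15) instead, both conclusions fail for some problem (4.1) on $\mathbb R$.*

*Proof.* The operator $\partial\mathcal T$ is maximal monotone, and the minimizers are the zeros of $\nabla\mathcal S+\partial\mathcal T$ [14]. So Theorems 3.6 and 3.7 apply. For the last assertion, take $\mathcal T=0$ and $\mathcal S(x)=\int_0^x\mathcal K(r)\,dr$, with $\mathcal K$ from Theorem 3.9. ∎

## 5. Examples

The examples below are analytical; no numerical tests are reported.

**Example 5.1** (The bound $\bar\eta$ cannot be omitted). Let $\mathcal H=\mathbb R$, $\mathcal Kx=x\min\{|x|,1\}$, $\mathcal B=0$, $f\equiv1$ and $\theta_n=0$. Then $\mathcal K$ is monotone and $2$-Lipschitz continuous, and $\Omega=\{0\}$. Delete $\bar\eta$ from (3.1). We construct $\varphi_n\to0$ and $\psi_n\in(0,1)$, with $\psi_n\to0$ and $\sum\psi_n=\infty$, for which $\{x_n\}$ is unbounded.

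We proceed in stages $j=2,3,\dots$, at first allowing $\psi_k=0$. Suppose that stage $j$ starts with step size $\eta$. Put

$$H=\max\{\eta,\ 8j^2+1\},\qquad r=\frac\mu{2H}\le\frac1{2j}.$$

If $|z_k|\le r$ and $\eta_k\le H$, then $s_k$ and $t_k$ lie between $0$ and $z_k$. In that case $L_k\le2r$, so $\mu/L_k\ge H$. The stage has four parts.

1. Take $\psi_k=\varphi_k=0$ until $|x_k|\le r$. This takes finitely many iterations by Theorem 3.7, since the steps do not increase.
2. While $\eta_k<8j^2$, take $\psi_k=0$ and $\varphi_k=1/j$. The iterates stay in $[-r,r]$, and each step size exceeds the previous one by $1/j$. At the end, $8j^2\le\eta_k\le H$.
3. Perform one iteration with $\psi_k=1/j$ and $\varphi_k=0$. The step size is unchanged, and the new iterate lies in $[1/(2j),1]$.
4. Perform one iteration with $\psi_k=\varphi_k=0$. Now $s_k=x_k-\eta_kx_k^2\le-1$, and so $x_{k+1}=x_k-\eta_ks_k\ge8j^2$.

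The update is continuous in $(x_k,\eta_k,\psi_k)$. Indeed, $s_k\ne z_k$ when $z_k\neq0$, and $L_k\to0$ as $z_k\to0$. We may therefore replace the finitely many zero values of $\psi_k$ in the stage by positive values at most $1/j$, so small that the stage still ends at a point larger than $j$. The next stage starts from this perturbed state.

In stage $j$ we have $\varphi_k,\psi_k\le1/j$, and one of the $\psi_k$ equals $1/j$. So the two sequences have the required properties, and $\{x_n\}$ is unbounded.

**Example 5.2** (The selected solution). Theorem 3.5 of [5] states that the limit satisfies $z=P_\Omega f(z)$. By Theorem 3.6 this is the limit for $\nu=0$. The algorithm printed in [5] has $\nu=1$, and its limit satisfies $z=P_\Omega(f(z)/2)$.

The two points can differ. Take $\mathcal H=\mathbb R^2$, $\mathcal K(a,b)=(0,b)$, $\mathcal B=0$, $f\equiv(1,0)$, $\theta_n=0$, $\nu=1$ and $x_1=(0,1)$. The second coordinate never vanishes, so the stopping test of [5] is never met. The first coordinate satisfies $a_{n+1}=\psi_n+(1-\psi_n)^2a_n$. The limit is $(1/2,0)$, whereas $P_\Omega f\equiv(1,0)$.

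**Example 5.3** (Signal recovery). Let $\mathcal F$ be a real matrix, $b$ a vector of observations and $\lambda>0$. The LASSO problem

$$\min_x\ \tfrac12\|\mathcal Fx-b\|_2^2+\lambda\|x\|_1$$

satisfies Assumption 2. Take $f=0$, $\psi_n=1/(n+1)$, $\varepsilon_n=\psi_n^2$ and $\varphi_n=1/\log(n+1)$. For any $\mu\in(0,1)$ and any $\bar\eta\ge\eta_1>0$, Theorem 4.1 shows that Algorithm 2 converges to the LASSO solution of least Euclidean norm.

## 6. Conclusions

For Lipschitz monotone inclusions, and with the steps kept below a fixed bound, the adaptive inertial viscosity Tseng method converges strongly under the usual parameter conditions whenever its step size increments tend to zero. This replaces the summability assumption of [5, Theorem 3.5]. The new condition is necessary among convergent sequences of increments, and the bound on the steps cannot be dropped in general.

Two questions remain open. We have not classified irregular sequences that neither tend to zero nor satisfy (3.15). We also have not determined the largest constant increment that is admissible for a given Lipschitz constant.
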